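# Rainflow Aging of Aggregated BESS: Exact Aggregation, Competitive Allocation, and the Price of Forbidding Counter-Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much an aggregated Battery Energy Storage System (BESS) loses by splitting a regulation signal among its \(N\) units in real time instead of with full foresight. The units are lossless, have no hard power limits, and pay for rainflow cycle aging and quadratic power wear. Three results are proved. First, without wear or State-of-Charge (SoC) limits, units with smooth, strictly convex, superlinear stress functions aggregate exactly into one battery, and myopic allocation attains the clairvoyant optimum on every signal. With SoC limits, a modified rule has regret bounded independently of the horizon. Second, consider units with wear, a common power-law stress exponent \(b>1\), and no SoC limits. Myopic allocation then has an unbounded competitive ratio. A bank of nonlinear filters achieves a ratio that depends on \(b\) alone, provided that units may move against the signal. Third, this proviso is necessary when \(b\ge2\). If such movement is forbidden to both the policy and the clairvoyant schedule, some fleets force a ratio of \(\Omega(\log N)\) for \(b=2\) and \(\Omega(N^{b-2})\) for \(b>2\).

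**Index Terms**—Battery Energy Storage System, Rainflow Counting, Online Optimization, Competitive Analysis.

## I. INTRODUCTION

An aggregator that offers several BESSs for Automatic Generation Control must divide each request among them before seeing the next one. Cycle aging makes this difficult, because rainflow counting may pair the present action with one taken long ago. In the Optimization-based Ramping Reserve Allocation (ORRA) scheme of Xu, Parisio, Li, Dong, and Ding [1], the units minimize aging plus quadratic power wear in each control interval. A mode variable keeps them from opposing the signal, and performance is measured against the sequence of per-interval optima. This design raises three questions.

*1) Quality of the Benchmark:* Is the per-interval optimum close to the best schedule for the whole horizon? For one battery, Shi et al. [2] proved convexity of the rainflow cost and gave a threshold policy with a horizon-independent optimality gap. B. Xu et al. [3] reproduced the rainflow cost of one battery by dispatching linearly priced segments in merit order. Bansal et al. [4] studied several units with quadratic stress and known demand. For heterogeneous fleets in real time, Srinivasa et al. [5] argue that path dependence defeats greedy allocation, and they use reinforcement learning with empirical validation.

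*2) Size of the Fleet:* Can a guarantee be independent of the number of units and of their differences? Causal dispatch and aggregation have been analyzed for feasibility, procurement cost, and unserved energy [6]–[9], but these objectives do not include cycle aging. Primal-dual results for online convex covering [10] assume monotone objectives, which the rainflow cost is not.

*3) Counter-Regulation:* What does the mode variable cost? Cross-charging is known to help at times in reducing unserved energy [8]. We ask whether forbidding it makes *foresight* more valuable, when the clairvoyant schedule obeys the same prohibition.

We address these questions for lossless units without hard power limits. SoC limits are imposed only where stated. The contributions are as follows:

- With aging alone and smooth, strictly convex, superlinear stress functions, the fleet is exactly one battery whose stress function is their infimal convolution. Myopic allocation is optimal on every signal (Theorem 1). SoC limits add only a horizon-independent regret (Corollary 1).
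- With wear and a common exponent \(b>1\), myopic allocation can be arbitrarily bad (Proposition 1). We give a policy, allowed to counter-regulate, whose competitive ratio is independent of the horizon, the fleet size, and all cost coefficients (Theorem 2). To our knowledge, this is the first such guarantee for heterogeneous fleets under rainflow aging.
- In the same model with \(b\ge2\), no policy has such a guarantee once counter-regulation is forbidden (Theorem 3). This range includes the commonly used exponent \(b=2.03\) [3].

Section II states the model. Section III presents the two policies and their guarantees. Section IV gives the lower bounds, and Section V concludes.

## II. PROBLEM FORMULATION

### A. BESS Model

In interval \(t=1,\dots,T\), the fleet must absorb energy \(d_t\in\mathbb R\). The requests are exogenous and arbitrary. Unit \(i\) absorbs \(u_{i,t}\), and
\[
\sum_i u_{i,t}=d_t,\qquad x_{i,t}=x_{i,t-1}+u_{i,t},\qquad x_{i,0}=0. \tag{1}
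\]
The aggregate path is \(X_t=\sum_{s\le t}d_s\). A schedule obeys the *mode rule* if every \(u_{i,t}\) lies between \(0\) and \(d_t\). This is the mode constraint of [1] when all units see the same sign.

For a sequence \(x\), write \(\Delta x_t=x_t-x_{t-1}\), \(\mathrm{TV}(x)=\sum_t|\Delta x_t|\), and \(\mathrm{osc}(x)=\max x-\min x\).

### B. Cost Model

Rainflow counting applies two reductions to a finite sequence.

- **(R1)** Delete an interior sample that lies weakly between its neighbors.
- **(R2)** If four consecutive samples satisfy \(y_1\le y_3\le y_2\le y_4\), or the reversed inequalities, delete \(y_2,y_3\) and record two half cycles of depth \(|y_2-y_3|\).

One may stop once the increments alternate weakly in sign and their sizes are first nondecreasing and then nonincreasing. This holds whenever no reduction applies. The remaining increments form the *residue*, and each is recorded as a half cycle. Lemma 1 shows that the positive depths do not depend on the order of the reductions.

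For a stress function \(\Phi\), let \(R_\Phi(x)=\sum_r\Phi(r)\), summed over all half-cycle depths \(r\). Write \(R_b\) when \(\Phi(r)=r^b\). The fleet cost is
\[
J=\sum_i\Big[R_{\Phi_i}(x_i)+\theta_i\sum_tu_{i,t}^2\Big]. \tag{2}
\]

**Assumption 1 (aging only).** Each \(\theta_i=0\) and \(\Phi_i(0)=0\), and each \(\Phi_i'\) is continuous, nonnegative, strictly increasing, and unbounded.

**Assumption 2 (aging and wear).** \(\Phi_i(r)=a_ir^b\), with a common \(b>1\) and arbitrary \(a_i,\theta_i>0\).

Assumption 1 allows different chemistries. Assumption 2 gives the form of cost used in [1].

### C. Optimization Problem Formulation

Let \(J^*\) be the minimum of (2) subject to (1). Let \(J^*_{\rm mode}\ge J^*\) be the minimum under the mode rule. An *online policy* chooses \(u_{\cdot,t}\) from \(d_1,\dots,d_t\). The *myopic policy* minimizes, in each interval, the cost accrued so far. It is the per-interval benchmark in the form that charges each interval for the aging it adds.

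## III. PROPOSED SCHEMES

### A. Exact Aggregation

Define \(V_c(x)=\sum_r(r-c)_+\), summed over the half cycles of \(x\). The following description is known in substance from hysteresis theory [11] and the theory of truncated variation [12].

**Lemma 1.** For \(c\ge0\),
\[
V_c(x)=\min\{\mathrm{TV}(z):\mathrm{osc}(x-z)\le c\}. \tag{3}
\]

*Proof.* See Appendix A. ∎

By (3), \(V_c\) is convex, \(V_0=\mathrm{TV}\), the largest depth is \(\mathrm{osc}(x)\), and
\[
V_{c+c'}(x+x')\le V_c(x)+V_{c'}(x'). \tag{4}
\]
Also, \(V_c\) is superadditive over non-overlapping time intervals and does not increase when samples are dropped. The cost \(R_b=b(b-1)\int_0^\infty c^{b-2}V_c\,dc\) inherits these last two properties, and
\[
\mathrm{osc}(x)^b\le R_b(x)\le\mathrm{osc}(x)^{b-1}\mathrm{TV}(x). \tag{5}
\]
Since \(R_b\) is convex, even, and homogeneous of degree \(b\), the function \(\|x\|:=R_b(x)^{1/b}\) is a seminorm.

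Under Assumption 1, let \(c_i(\lambda)\) solve \(\Phi_i'(c_i)=\lambda\), with \(c_i(\lambda)=0\) for \(\lambda\le\Phi_i'(0)\). Then
\[
\Phi_i(r)=\int_0^\infty(r-c_i(\lambda))_+\,d\lambda. \tag{6}
\]
Put \(c(\lambda)=\sum_ic_i(\lambda)\), and define \(g_i\) by \(g_i(c(\lambda))=c_i(\lambda)\). The \(g_i\) are nondecreasing and satisfy \(\sum_ig_i(r)=r\). They split a depth \(r\) at equal marginal cost among the active units. Let \(\Phi(r)=\sum_i\Phi_i(g_i(r))\).

**Algorithm 1: Depth Splitting**

Keep the list \((r_1,\dots,r_k)\) of residue depths of \(X\), initially empty. If \(d_t=0\), all units idle. Otherwise:

1. If the list is empty or \(d_t\) opposes its last half cycle, append the entry \(0\).
2. Increase the last entry continuously, by \(|d_t|\) in total. While it grows from \(r\) to \(r'\), move unit \(i\) by \(\operatorname{sgn}(d_t)\,(g_i(r')-g_i(r))\).
3. Whenever \(k\ge3\) and \(r_k=r_{k-1}\le r_{k-2}\) during step 2, remove the last two entries and continue with the new last entry.

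**Theorem 1.** Under Assumption 1, for every request sequence,
\[
J^*=J^*_{\rm mode}=R_\Phi(X),\qquad
\Phi(r)=\min_{r_i\ge0,\ \sum r_i=r}\ \sum_i\Phi_i(r_i). \tag{7}
\]
Algorithm 1 attains this cost, obeys the mode rule, and coincides with the myopic policy.

*Proof.* For fixed \(r\) and \(\lambda\), the numbers \(g_i(r)-c_i(\lambda)\) share a weak sign and sum to \(r-c(\lambda)\). Hence (6) gives \(\Phi(r)=\int_0^\infty(r-c(\lambda))_+d\lambda\). By (4), every schedule satisfies
\[
J=\int_0^\infty\sum_iV_{c_i(\lambda)}(x_i)\,d\lambda
\ge\int_0^\infty V_{c(\lambda)}(X)\,d\lambda=R_\Phi(X). \tag{8}
\]
The case \(T=1\) proves the formula for \(\Phi\).

Algorithm 1 satisfies (1) and the mode rule because the \(g_i\) are nondecreasing and sum to the identity. Insert a sample at each removal in step 3; by (R1), this changes no count. We claim that the reductions performed on \(X\) are also valid for \(x_i\), and leave alternating increments of sizes \(g_i(r_1),\dots,g_i(r_k)\).

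Steps 1 and 2 preserve the claim. At a removal, \(g_i(r_k)=g_i(r_{k-1})\le g_i(r_{k-2})\). Thus (R2) applies to \(x_i\), records two half cycles of depth \(g_i(r_k)\), and leaves the increment \(g_i(r_{k-2})\). This proves the claim.

The final list admits no further use of (R2), so it first rises and then falls. Its image under \(g_i\) does the same weakly. The depths of \(x_i\) are therefore exactly the values \(g_i(r)\), where \(r\) ranges over the depths of \(X\). Equality holds in (8).

This argument applies to every prefix of the signal. Given its past, Algorithm 1 therefore minimizes the accrued cost in each interval. To see that the minimizer is unique, run the list procedure on \(x_i\) itself. The derivative of its accrued cost with respect to \(|u_{i,t}|\) is \(\Phi_i'\) evaluated at the last entry. That entry increases strictly with \(|u_{i,t}|\) in either direction, so the accrued cost is strictly convex in \(u_{i,t}\). Induction on \(t\) completes the proof. ∎

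**Corollary 1.** Under Assumption 1, impose SoC limits \(x_{i,t}\in[l_i,h_i]\), where \(l_i\le0\le h_i\), and let \(D_i=h_i-l_i\). There is an online policy that obeys these limits and the mode rule and serves every signal with \(\sum l_i\le X_t\le\sum h_i\) for all \(t\). Its cost exceeds that of any schedule within the limits by at most
\[
2\Big(\max_i\Phi_i'(D_i)\Big)\sum_iD_i .
\]

*Proof.* See Appendix B. ∎

**Remark 1.** Whenever Algorithm 1 closes a cycle of \(X\), every unit is back at the SoC it had when that cycle opened. Energy neutrality over closed cycles thus needs no SoC feedback. The list procedure is the classical memory rule of Masing-type hysteresis [11], and the merit-order model of [3] is the closest precursor of (7).

**Remark 2.** Losses with a common round-trip efficiency \(\eta_i^+\eta_i^-\) can be included if all schedules obey the mode rule. Divide the stored energy of unit \(i\) by \(\eta_i^+\), and divide discharge requests by \(\eta_i^+\eta_i^-\). This restores (1).

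### B. Competitive Allocation with Power Wear

We now use Assumption 2. First consider a split between one resource that only ages and one that only wears. Given \(A,P>0\), the *\((A,P)\)-filter* is
\[
f_t+w_t=f_{t-1}+d_t,\qquad
w_t=q(f_t):=\frac{bP}{2}\Big(\frac{|f_t|}{A}\Big)^{b-1}\operatorname{sgn}f_t, \tag{9}
\]
with \(f_0=0\). Each step has a unique solution, since \(f\mapsto f+q(f)\) is an increasing bijection.

**Lemma 2.** Let \(\gamma_b=2\cdot4^{b-1}+2^{b-1}\). For every decomposition \(d=\Delta f^*+w^*\),
\[
A^{1-b}R_b(f)+\frac{\|w\|_2^2}{P}
\le\gamma_b\Big[A^{1-b}R_b(f^*)+\frac{\|w^*\|_2^2}{P}\Big].
\]

*Proof.* See Appendix C. ∎

For a fleet, define \(E_i=a_i^{-1/(b-1)}\), \(p_i=1/\theta_i\), and \(\tau_i=E_i/p_i\). These act as energy rating, power rating, and duration. Set
\[
A(\sigma)=\sum_i\min(E_i,\sigma p_i),\qquad P(\sigma)=A(\sigma)/\sigma .
\]
Both functions are continuous. The first is nondecreasing, and the second is nonincreasing and tends to zero. Moreover,
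\[
\sum_{\tau_i\le\sigma}E_i\le A(\sigma),\qquad \sum_{\tau_i>\sigma}p_i\le P(\sigma). \tag{10}
\]

We discretize \(A\) geometrically, a device from the theory of K-divisibility [13]. Start with \(\sigma_1=\min_i\tau_i\), and write \(A_k=A(\sigma_k)\) and \(P_k=P(\sigma_k)\). If \(\sum_iE_i<4A_k\), stop and set \(m=k\). Otherwise let \(\sigma_{k+1}\) be the least value for which
\[
A_{k+1}\ge4A_k,\qquad P_{k+1}\le P_k/4. \tag{11}
\]
By continuity, at least one inequality in (11) is an equality. Put \(\sigma_0=0\), \(\sigma_{m+1}=\infty\), and \(G_k=\{i:\sigma_{k-1}<\tau_i\le\sigma_{k+1}\}\).

By (10) and (11), units outside \(G_k\) contribute at most \(A_k/4+A_k/4\) to \(A(\sigma_k)\). Let \(\omega_{ik}\) be proportional to \(\min(E_i,\sigma_kp_i)\) on \(G_k\) and zero elsewhere, with \(\sum_i\omega_{ik}=1\). Then
\[
\omega_{ik}\le2\min(E_i/A_k,\ p_i/P_k), \tag{12}
\]
and each unit has at most two nonzero weights.

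**Algorithm 2: Filter Bank**

In each interval:

1. For \(1\le k<m\), apply the \((A_k,P_{k+1})\)-filter to \(d_t\), obtaining \((f^k_t,w^k_t)\).
2. Set \((f_t^0,w_t^0)=(0,d_t)\) and \((f_t^m,w_t^m)=(X_t,0)\).
3. Dispatch \(u_{i,t}=\sum_{k=1}^m\omega_{ik}(w_t^{k-1}-w_t^k)\).

**Theorem 2.** Under Assumption 2, Algorithm 2, which need not obey the mode rule, satisfies (1) and \(J\le C_bJ^*\) on every request sequence. With \(\beta=4^{(b-1)/b}\), one may take
\[
C_b=\gamma_b\,\max\{(\beta+1)^b,9\}\,\max\Big\{\Big(\frac{\beta^2}{\beta-1}\Big)^b,16\Big\}.
\]

*Proof.* Summing step 3 over \(i\) gives a telescoping sum equal to \(d_t\). Also \(x_i=\sum_k\omega_{ik}(f^k-f^{k-1})\). Define
\[
\varphi_k=A_k^{(1-b)/b}\|f^k\|\quad(1\le k\le m),\qquad
\psi_k=P_{k+1}^{-1/2}\|w^k\|_2\quad(0\le k<m),
\]
with \(\varphi_0=\psi_m=0\). Each \(x_i\) has at most two terms, so (12) and (11) give
\[
\sum_ia_iR_b(x_i)\le4^{b-1}\sum_kA_k^{1-b}\|f^k-f^{k-1}\|^b
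\le\sum_k(\beta\varphi_k+\varphi_{k-1})^b,
\]
\[
\sum_i\theta_i\|u_i\|_2^2\le4\sum_kP_k^{-1}\|w^{k-1}-w^k\|_2^2
\le\sum_k(2\psi_{k-1}+\psi_k)^2 .
\]
Minkowski's inequality yields
\[
J\le\max\{(\beta+1)^b,9\}\sum_{k=0}^m(\varphi_k^b+\psi_k^2). \tag{13}
\]

Next we build a comparator for each filter from an optimal schedule \((x^*,u^*)\). Let \(S_0\) be empty and let \(S_m\) be the whole fleet. For \(1\le k<m\), let \(S_k=\{i:\tau_i\le\sigma_{k+1}\}\) if \(A_{k+1}=4A_k\), and \(S_k=\{i:\tau_i\le\sigma_k\}\) otherwise. In the latter case \(P_k=4P_{k+1}\). These sets are nested. By (10) and the stopping rule, the layers \(H_j=S_j\setminus S_{j-1}\) satisfy
\[
\sum_{i\in H_j}E_i\le4A_j,\qquad \sum_{i\in H_j}p_i\le4P_j. \tag{14}
\]

Take \(f^{*k}=\sum_{i\in S_k}x_i^*\) and \(w^{*k}=\sum_{i\notin S_k}u_i^*\), and define \(\varphi_k^*,\psi_k^*\) as above. Then
\[
\varphi_k^b+\psi_k^2\le\gamma_b\big[(\varphi_k^*)^b+(\psi_k^*)^2\big]. \tag{15}
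\]
For \(1\le k<m\), this is Lemma 2. For \(k=0\) and \(k=m\), the two decompositions coincide.

Let \(\alpha_j^b\) and \(\nu_j^2\) be the aging and wear costs of layer \(H_j\) in the optimal schedule. Hölder's inequality, (14), and (11) give
\[
\varphi_k^*\le\beta\sum_{j\le k}\beta^{-(k-j)}\alpha_j,\qquad
\psi_k^*\le2\sum_{j>k}2^{-(j-k-1)}\nu_j .
\]
By Young's convolution inequality,
\[
\sum_k(\varphi_k^*)^b\le\Big(\frac{\beta^2}{\beta-1}\Big)^b\sum_j\alpha_j^b,\qquad
\sum_k(\psi_k^*)^2\le16\sum_j\nu_j^2 .
\]
Since \(J^*=\sum_j(\alpha_j^b+\nu_j^2)\), combining these bounds with (13) and (15) proves the theorem. ∎

**Remark 3.** Once the parameters are set, each unit needs only the broadcast \(d_t\) and at most three scalar filters. The constant is large and has not been optimized; for example, \(C_2=1440\).

## IV. WORST-CASE STUDY

Both case studies are analytical and use Assumption 2.

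### A. Case Study 1: Myopic Allocation with Wear

**Proposition 1.** For every \(b>1\), the ratio of the myopic cost to \(J^*_{\rm mode}\) is unbounded over two-unit fleets and signals with \(0\le X_t\le1\).

*Proof.* Fix an integer \(n\), and let the integer \(L\) tend to infinity. Take \(a_1=1\), \(\theta_1=a_2=1/L\), and \(\theta_2=L\). The signal consists of \(n\) periods. Each has one request \(+1\), followed by \(L^2\) requests \(-L^{-2}\). Assigning everything to unit 1 costs \(2n+o(1)\).

Each unit's accrued cost increases with \(|u_{i,t}|\) in either direction, so the myopic policy obeys the mode rule. Under that rule all depths are at most \(n\), and a move \(u\) adds at most \(bn^{b-1}|u|\) to \(R_b\).

A request \(+1\) could be given to unit 1 at cost at most \(bn^{b-1}+1\). Since \(\theta_2=L\), the myopic share of unit 2 is \(o(1)\).

Each negative request could be given to unit 2 at cost at most \((1+bn^{b-1})L^{-3}\). Hence the myopic cost of a whole discharge phase is \(o(1)\). By superadditivity and (5), unit 1 discharges only \(o(1)\) in that phase.

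Thus \(x_{1,T}=n-o(1)\), and the myopic cost is at least \(n^b-o(1)\). The ratio is at least \(n^{b-1}/2-o(1)\), and \(n\) is arbitrary. ∎

### B. Case Study 2: The Price of the Mode Rule

**Theorem 3.** For each \(b\ge2\), there is \(\kappa_b>0\) with the following property. For every \(N\ge9\), there is a fleet of \(N\) units satisfying Assumption 2 on which every online policy obeying the mode rule, even a randomized one, has a nonzero request sequence with
\[
\frac{\mathbb E J}{J^*_{\rm mode}}\ge
\begin{cases}\kappa_2\ln N,&b=2,\\ \kappa_bN^{b-2},&b>2.\end{cases}
\]

The construction uses wear to make each request affordable only to an initial segment of the fleet, as with hierarchical servers [14]. To keep the other units from drifting, the most flexible unit must in effect earn a steady profit against a random-walk price. Without foresight, this requires deep cycles.

*Proof.*

*1) The fleet.* Put \(M=N-2\) and number the units \(0,\dots,M+1\). If \(b>2\), let \(K=0\). If \(b=2\), let \(K\) be the largest integer with \(8\cdot4^K\le M+1\). Put \(Q=2^{K+1}\) and \(\varepsilon=1/(2N(2Q)^b)\). Let \(L\) be a large multiple of \(2\cdot4^K\), and put \(n=L^{M+1}\). All \(o(\cdot)\) terms refer to \(L\to\infty\) with \(N,b\) fixed, and are uniform over policies. Set
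\[
\theta_i=L^{2i},\qquad a_0=1,\qquad a_i=\varepsilon L^{-i(b-1)}\quad(i\ge1).
\]
A request of *class* \(k\) is delivered over intervals with \(|d_t|=L^{-2k-1}\). In such an interval,
\[
\theta_i|d_t|\le1/L\quad(i\le k),\qquad \theta_i|d_t|\ge L\quad(i>k). \tag{16}
\]

*2) A price and a clairvoyant path.* Let \(\pi_1,\dots,\pi_n\) be the symmetric random walk on \(\{0,\dots,M\}\) that stays put when a step would exit. Start it from the uniform distribution, which is stationary.

For \(0\le k\le K\), divide the indices into blocks of length \(2\cdot4^k\). On a block \([s',s'']\), let \(Y_s^k=2^k\operatorname{sgn}(\pi_{s''}-\pi_{s'})\) for \(s'\le s<s''\), and let \(Y^k_{s''}=0\). Put \(Y=\sum_kY^k\), with \(Y_0=0\). Then \(|\Delta Y_s|<Q\).

Each block contributes \(2^k|\pi_{s''}-\pi_{s'}|\) to \(-\sum_s\pi_s\Delta Y_s^k\). Let \(\ell=2\cdot4^k-1\). With probability at least \(1/2\), the walk starts the block in \([\ell,M-\ell]\) and so moves freely for \(\ell\) steps. By the second and fourth moments, its expected absolute displacement is then at least \(\sqrt{\ell/3}\ge2^k/2\). Therefore
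\[
-\mathbb E\sum_s\pi_s\Delta Y_s\ge(K+1)n/8. \tag{17}
\]

We also claim that
\[
R_b(Y)\le B(K+1)n,\qquad B=\max(12,2^{b-1}). \tag{18}
\]
Note that \(\mathrm{TV}(Y^k)\le2^{-k}n\) and \(\mathrm{osc}(Y^k)\le2^{k+1}\). For \(K=0\), (18) follows from (5). For \(b=2\) and \(c\ge0\), choose \(j\) with \(2^{j+1}\le c+2<2^{j+2}\). Taking \(z=\sum_{k\ge j}Y^k\) in (3) gives \(V_c(Y)\le8n/(c+2)\). Since \(\mathrm{osc}(Y)\le2Q-2\), we obtain \(R_2(Y)\le16n\ln Q\), which proves (18).

*3) The signal and a reference schedule.* There are \(n\) rounds. Round \(s\) repeats the following pair \(LQ\) times: a charge of \(2/L\) in class \(\pi_s+1\), then a discharge of \(1/L\) in class 0.

In the reference schedule, unit 0 takes the class-0 discharges and the fraction \((Q+\Delta Y_s)/(2Q)\) of every charging interval. Its net change is \(\Delta Y_s\). Unit \(\pi_s+1\) takes the remaining \(Q-\Delta Y_s\).

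After round \(s\), go through \(j=1,\dots,M\) in increasing order. If \(L^j\) divides \(s\), issue a *reset*: a class-\(j\) discharge equal to the reference content of unit \(j\), which is an integer. The reference schedule assigns it to unit \(j\). Resets occur only at the ends of all blocks, so the signal through round \(s\) and its resets depends only on \(\pi_1,\dots,\pi_s\). Pad all realizations with zeros to a common length.

The reference schedule obeys the mode rule, and \(\sum_t|d_t|\le5Qn\). Its cost has three parts.

- By (16), its wear is at most \(5Qn/L=o(n)\).
- Unit \(j\ge1\) has oscillation at most \(2QL^j\) and variation at most \(4Qn\). By (5), its aging cost is at most \(n/N\).
- The path of unit 0 is a monotone interpolation of \(Y\) plus a sawtooth of height at most \(2/L\) and variation at most \(4Qn\). Its seminorm is thus at most \(\|Y\|+o(n^{1/b})\).

For large \(L\), every realization therefore satisfies
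\[
J^*_{\rm mode}\le(B+2)(K+1)n. \tag{19}
\]

*4) A cheap policy must match the profit (17).* From here on, expectations cover both the signal and the policy. Suppose that a policy obeying the mode rule has
\[
\mathbb EJ\le\rho n,\qquad \rho=\frac{(K+1)^bM^{b-2}}{32\cdot16^{b-1}}. \tag{20}
\]
Define the *leakage* \(W\) as the sum of \(|u_{i,t}|\) over pairs in which \(i\) exceeds the class of interval \(t\). By Cauchy–Schwarz and (16), \(W^2\le5NQnJ/L\). Hence \(\mathbb EW=o(n)\).

Let \(\xi_s\) be the content of unit 0 after round \(s\) and its resets. Fix \(1\le j\le M\) and put \(F^j=\sum_{i\le j}x_i\). Divide the rounds into groups of \(L^{j+1}\). The *window* of a group runs from the start of its first round to the end of its last class-\(j\) reset. A window contains no reset of class above \(j\), and the reference value of \(F^j\) is zero at both ends.

Within a window, compare the changes in \(F^j\) under the policy and under the reference schedule.

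- In a round with \(\pi_s<j\), units \(0,\dots,j\) take every request in the reference schedule. Under the policy they do so up to leakage.
- In a round with \(\pi_s\ge j\), the reference change is \(\Delta Y_s\). Under the policy, unit 0 gains at least \(\Delta\xi_s\), because the mode rule lets resets only lower it. The same rule lets units \(1,\dots,j\) lose energy in the round only through leakage.
- In a reset, the reference sum falls by the entire request. By the mode rule, the policy's sum cannot fall by more.

Let \(U_j\) be the sum, over windows, of the absolute net change in the policy's \(F^j\). Adding the three comparisons gives
\[
\sum_s\mathbf 1\{\pi_s\ge j\}(\Delta\xi_s-\Delta Y_s)\le U_j+W. \tag{21}
\]
The \(a_i\) are nonincreasing, so \(R_b(F^j)\le N^{b-1}J/a_j\). By Hölder's inequality and superadditivity,
\[
U_j^b\le(n/L^{j+1})^{b-1}R_b(F^j)\le(nN/L)^{b-1}J/\varepsilon .
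\]
Hence \(\mathbb EU_j=o(n)\). Summing (21) over \(j\) and using (17),
\[
-\mathbb E\sum_s\pi_s\Delta\xi_s\ge(K+1)n/8-o(n). \tag{22}
\]

*5) A cheap policy cannot match it.* Let \(c=(K+1)M/16\) and \(z_0=0\). Let \(z_s\) be the projection of \(z_{s-1}\) onto \([\xi_s-c,\xi_s+c]\), and put \(e=\xi-z\). Thus \(|e_s|\le c\), with \(e_s=c\) whenever \(z\) moves up and \(e_s=-c\) whenever it moves down.

Cut time at the last move of each maximal run of moves of \(z\) in one direction. On each piece that ends at a cut, the absolute net change of \(\xi\) exceeds the variation of \(z\) by at least \(c\). Superadditivity gives
\[
\mathrm{TV}(z)\le V_c(\xi)\le c^{1-b}R_b(\xi)\le c^{1-b}J .
\]
Summation by parts now yields
\[
-\sum_s\pi_s\Delta\xi_s\le Mc^{1-b}J+Mc+\sum_{s<n}e_s(\pi_{s+1}-\pi_s).
\]
The variable \(e_s\) depends only on \(\pi_1,\dots,\pi_s\) and the policy's private randomness. The conditional drift of the walk is \(\pm1/2\) at the two endpoints and zero elsewhere. Each term of the last sum thus has expectation at most \(c/(M+1)\). By (20),
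\[
-\mathbb E\sum_s\pi_s\Delta\xi_s\le\Big(\frac1{32}+\frac1{16}\Big)(K+1)n+o(n).
\]
This contradicts (22) once \(L\) exceeds a bound depending only on \(N\) and \(b\).

For such \(L\), every policy violates (20). By (19), some realization of the signal has ratio at least
\[
\frac{(K+1)^{b-1}M^{b-2}}{32\cdot16^{b-1}(B+2)} .
\]
Here \(M=N-2\), and for \(b=2\) we have \(K+1\ge\max\{1,\log_4((N-1)/8)\}\). The theorem follows. ∎

**Remark 4.** On these same fleets, Algorithm 2 costs at most \(C_bJ^*\le C_bJ^*_{\rm mode}\). The growth in \(N\) is therefore caused by the mode rule. The coefficients in the construction are very widely spread, so Theorem 3 rules out a uniform guarantee but does not predict the loss of a typical fleet.

## V. CONCLUSION

For lossless units without hard power limits, the path dependence of rainflow aging does not by itself make foresight valuable. Under Assumption 1, the fleet aggregates exactly, myopic allocation is optimal, and SoC limits cost only a bounded regret. Under Assumption 2 and without SoC limits, power wear defeats myopic allocation, yet a filter bank remains competitive for fleets of any size. For \(b\ge2\), any such uniform guarantee requires some units to move against the signal. We have not proved an upper bound matching Theorem 3. Hard power limits, unequal round-trip efficiencies, and competitive policies under the mode rule for \(b<2\) are not treated here.

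## VI. APPENDIX

### A. Proof of Lemma 1

Adding a constant to \(z\), we may write the constraint as \(|x-z|\le c/2\). We show that (R2) lowers the minimum in (3) by exactly \(2(r-c)_+\), where \(r\) is the recorded depth. Reduction (R1) is the case \(y_2=y_3\). By symmetry, take \(y_1\le y_3\le y_2\le y_4\).

Suppose \(r>c\). Every admissible \(z\) has \(z_4>z_1\) and \(z_2-z_3\ge r-c\). Deleting \(z_2,z_3\) therefore lowers its variation by at least \(2(r-c)\). Conversely, given admissible \(z_1,z_4\), insert \(z_2=y_2-c/2\) and \(z_3=y_3+c/2\). Then \(z_1\le z_3<z_2\le z_4\), and the variation rises by exactly \(2(r-c)\).

Suppose \(r\le c\). Deletion cannot increase variation. Conversely, \(z_1\le y_3+c/2\) and \(z_4\ge y_2-c/2\), so the segment between \(z_1\) and \(z_4\) meets \([y_2-c/2,\,y_3+c/2]\). Choosing \(z_2=z_3\) in the intersection adds no variation.

It remains to treat the residue, for which \(\mathrm{TV}(z)\ge\sum(r-c)_+\) is immediate. The intervals spanned by its half cycles form an increasing nested family followed by a decreasing one. The half cycles deeper than \(c\) are thus consecutive. Put \(z=x-c/2\) at their peaks and \(z=x+c/2\) at their troughs, and keep \(z\) constant before and after them. Nestedness makes this choice admissible, and it attains the bound. If no depth exceeds \(c\), a constant \(z\) suffices. ∎

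### B. Proof of Corollary 1

Replace \(c_i(\lambda)\) by \(\min(c_i(\lambda),D_i)\). Identity (6) still holds for \(r\le D_i\), and the \(g_i\) are defined on \([0,\sum D_i]\). By the proof of Theorem 1, Algorithm 1 produces a schedule \(\hat x\) that costs no more than any schedule within the limits. It also satisfies \(\mathrm{osc}(\hat x_i)=g_i(\mathrm{osc}X)\le D_i\) on every prefix.

The policy applies the increments of \(\hat x\), clips each unit at its limits, and gives the clipped energy to units with room. Enough room exists because \(X_t\) lies within the aggregate limits. The mode rule is preserved.

Put \(o_i=x_i-\hat x_i\), and let \(m_i,M_i\) be the running minimum and maximum of \(\hat x_i\). We claim that
\[
l_i\le o_i+m_i,\qquad o_i+M_i\le h_i
\]
at all times. If \(X_t\) stays in its previous range, so does each \(\hat x_{i,t}\), and no clipping occurs.

If \(X_t\) is a new maximum, its last half cycle is the deepest. Hence \(\hat x_{i,t}=M_i\) for every \(i\), and \(o_i+M_i=x_{i,t}\le h_i\). An unclipped unit does not lower \(o_i\). A clipped unit has \(o_i+m_i=h_i-\mathrm{osc}(\hat x_i)\ge l_i\). New minima are symmetric, so the claim follows by induction.

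By the claim, the energy clipped from a unit in any interval is at most the growth of its range \(M_i-m_i\). Therefore \(\sum_i\mathrm{TV}(o_i)\le2\sum_iD_i\). By (4), \(V_c(x_i)\le V_c(\hat x_i)+\mathrm{TV}(o_i)\). Only \(\lambda\le\Phi_i'(D_i)\) contributes to (6) for either path, so integration gives the result. ∎

### C. Proof of Lemma 2

Fix \(c>0\), and put
\[
B_c=V_c(f^*)+\sum_t(|w_t^*|-q(c))_+ .
\]
By Lemma 1, there is \(\tilde f\) with \(\mathrm{osc}(\tilde f)\le c\) and \(\mathrm{TV}(f^*-\tilde f)=V_c(f^*)\). Let \(\tilde w\) be \(w^*\) clipped to \([-q(c),q(c)]\). The signal \(d'=\Delta\tilde f+\tilde w\) satisfies \(\|d-d'\|_1\le B_c\). Let \((f',w')\) be the response of (9) to \(d'\).

If \(f'_t>c\), let \(s<t\) be the last time with \(f'_s\le c\). Then \(w'_j\ge q(c)\ge\tilde w_j\) for \(s<j\le t\), so \(f'_t-f'_s\le\tilde f_t-\tilde f_s\le c\). Together with the symmetric argument, this gives
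\[
|f'_t|\le2c,\qquad |w'_t|\le2^{b-1}q(c).
\]

Since \(q\) is increasing, \(f_t-f'_t\) and \(w_t-w'_t\) have the same sign. Hence
\[
|f_t-f'_t|+|w_t-w'_t|\le|f_{t-1}-f'_{t-1}|+|d_t-d'_t|,
\]
an instance of the contraction property of monotone conservative maps [15]. Summing gives \(\|w-w'\|_1\le B_c\), and then \(\mathrm{TV}(f-f')\le2B_c\). Therefore
\[
V_{4c}(f)\le2B_c,\qquad \sum_t\big(|w_t|-2^{b-1}q(c)\big)_+\le B_c. \tag{23}
\]

Let \(\lambda=bA^{1-b}c^{b-1}=2q(c)/P\). For \(\mu>0\) and \(r\ge0\),
\[
\int_0^\infty(r-\mu c)_+\,d\lambda=(\mu A)^{1-b}r^b,\qquad
\int_0^\infty(r-\mu q(c))_+\,d\lambda=\frac{r^2}{\mu P}.
\]
In particular, \(I:=\int_0^\infty B_c\,d\lambda\) equals the bracket in Lemma 2. Integrating (23) gives \(A^{1-b}R_b(f)\le2\cdot4^{b-1}I\) and \(\|w\|_2^2/P\le2^{b-1}I\). Adding these bounds proves the lemma. ∎
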